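# The State-by-State Fix for Monte Carlo Exploring Starts Has an Exponentially Small Worst-Case Margin for Discounts Above One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliviers and Vinnicombe restore the convergence of initial-visit Monte Carlo Exploring Starts (MCES) by dividing each learning rate by the conditional probability of the initial action. We determine how accurately that probability must be known. For every fixed discount factor $\gamma\in(1/2,1)$, the largest relative error that is safe for all two-action MDPs with $n$ states, under all adaptive strict exploring starts, is $\exp(-\Theta(n))$.

For the negative half, we construct an MDP that amplifies an exponentially small, time-varying bias in four states into a constant loss. Actions are sampled exactly uniformly in the other states, and the initial-state probabilities differ by a factor independent of $n$. With sufficiently small learning rates, the fully sampled algorithm fails with probability arbitrarily close to one. For the positive half, we prove almost sure convergence, under random tie-breaking and non-increasing Robbins–Monro rates, with an explicit margin that is independent of rewards, transitions and action gaps. By comparison, normalising over all state-action pairs has a margin independent of the size of the MDP.

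## 1 Introduction

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A(s)$, bounded rewards and discount factor $\gamma\in(0,1)$. Episodes may terminate, and we do not count the terminal state. A deterministic policy $\pi$ has action values $q_\pi$ and state values $V_\pi(s)=q_\pi(s,\pi(s))$. We write $\pi_*$ for an optimal policy and $\|\cdot\|$ for the maximum norm.

Initial-visit MCES starts from a deterministic estimate $q_0$. At step $k$, it selects a policy $\pi_k$ that is greedy for $q_k$ and draws a pair $(s,a)$ from a distribution

$$\sigma_k(s,a)=f_k(s)\,g_k(a|s).$$

It runs an episode from that pair under $\pi_k$, observes the discounted return $\tilde q_k$, and changes only that entry:

$$q_{k+1}(s,a)=q_k(s,a)+\eta_k(s,a)\big(\tilde q_k-q_k(s,a)\big).$$

Oliviers and Vinnicombe [1] prove convergence to $q_{\pi_*}$ for $\eta_k=\alpha_k/g_k$, where $\alpha_k$ is a suitable scalar sequence. This correction is attractive for large problems because the state distribution $f_k$ may be unknown and may depend on the history.

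In an implementation, $g_k$ may be rounded, estimated or smoothed. We therefore study *approximately normalised MCES*:

$$\eta_k(s,a)=\frac{\alpha_k}{\hat g_k(a|s)},\qquad \left|\frac{g_k(a|s)}{\hat g_k(a|s)}-1\right|\le\varepsilon. \tag{1}$$

Both $\sigma_k$ and $\hat g_k$ may depend on the history, including $\pi_k$. Let $\mathcal F_k$ be the information available before $\pi_k$ is selected, and $\mathcal F_k'$ the information available just before the initial pair is drawn. We use three assumptions.

- **(A1) Random tie-breaking.** Given $\mathcal F_k$, each greedy policy is selected with probability at least $\beta>0$.
- **(A2) Strict exploring starts.** For all $k,s,a$, we have $\sigma_k(s,a)\ge\sigma_{\min}>0$.
- **(A3) Robbins–Monro rates.** The sequence $\alpha_k$ is deterministic, positive and non-increasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

Define the *margin* $\varepsilon_*(n,\gamma)$ as the supremum of the errors $\varepsilon$ for which (1) and (A1)–(A3) imply $q_k\to q_{\pi_*}$ almost surely on every MDP with $n$ states, two actions per state and discount $\gamma$.

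### 1.1 Previous work

Tsitsiklis [3] proved convergence when all coordinates have the same effective update rate; see also Liu [8]. Oliviers and Vinnicombe [1, 2] require equality only within each state. Their proof uses the fact that the mean-field dynamics improve the policy monotonically. This property can fail for any $\varepsilon>0$, so their theorem gives no margin.

Counterexamples with unequal rates appear in [4, Example 5.12] and [1]. Delattre and Fournier [5] prove that for $\gamma<1/2$ the policy values converge to optimality under general Robbins–Monro rates, with no normalisation. They also give a one-state counterexample for each $\gamma>1/2$. These examples have a fixed size. Theorem 2 below shows that, at a fixed discount, examples of bounded size cannot have arbitrarily small error. Chen [6] studies non-uniform sampling in the related state-value recursion, giving a certified counterexample and treating nearly balanced sampling.

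Several ingredients of our proofs come from this literature. Forcing a few favourable updates and then locking in the resulting gap is the method of [1, 2]. Controlling a sampled path on a small-noise event is standard, and is used in [6]. The factor $2\gamma$ in our construction is the one in the classical loss bound for greedy policies [7]. Proposition 3 adapts the residual argument of [3].

### 1.2 Contributions

First, for each $\gamma>1/2$, we construct an MDP and an adaptive sampling strategy for which an exponentially small error prevents convergence when the learning rates are small. The result is proved for the stochastic algorithm, started at $q_0=0$.

Second, under (A1)–(A3), we extend the discounted case of [1, Theorem 1] to an explicit positive error. Together, the two results give, for $\gamma\in(1/2,1)$ and all large $n$,

$$\Big(\frac{1-\gamma}{12}\Big)^{2n}\ \le\ \varepsilon_*(n,\gamma)\ \le\ 18\,(2\gamma)^{2-\lfloor n/2\rfloor}. \tag{2}$$

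Thus $\Theta(n)$ bits of relative precision are necessary and sufficient in the worst case.

Third, we show that the correction $\alpha_k/\sigma_k$ tolerates every relative error below $(1-\gamma)^2/2$. The exponential sensitivity therefore comes from leaving the state frequencies uncorrected.

## 2 Counterexample for approximately normalised MCES

Fix $\gamma\in(1/2,1)$ and choose

$$c\in\Big(\frac1{2\gamma},1\Big),\qquad \lambda=2\gamma c>1,\qquad \rho>\Big(\frac{1+c}{1-c}\Big)^2. \tag{3}$$

In particular, $\rho>9$. Let $L$ be an integer with $\lambda^L\ge45$, and let $\nu\in[8\lambda^{-L},9\lambda^{-L}]$, so that $\nu\le1/5$.

**The MDP.** Indices $i,e$ and actions $a$ take the values $\pm1$. Layer $0$ has four *sources* $(0,i,e)$. Each layer $j=1,\dots,L$ has two *amplifiers* $(j,i)$.

- In amplifier $(j,i)$, action $a$ gives reward $-a\lambda^j/2$ and leads to $(j-1,a)$. Here $(0,a)$ means the source $(0,a,e)$ with $e$ drawn uniformly.
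- In source $(0,i,e)$, action $a$ gives reward $(1+a\nu)e/\nu$. It leads to $(L,+)$ with probability $(1+a\nu)/2$, and otherwise terminates.

All rewards have absolute value at most $\lambda^L$. Put $V_\pi(0,i)=\frac12\sum_eV_\pi(0,i,e)$ and define the following functions of $\pi$:

$$Z=\frac\gamma2V_\pi(L,+),\qquad Y_e=Z+\frac e\nu,\qquad U_j^i=V_\pi(j,i)-\gamma^jZ.$$

The Bellman equations give

$$q_\pi((0,i,e),a)=(1+a\nu)Y_e,\qquad U_0^i=\frac12\sum_e\pi(0,i,e)(\nu Z+e), \tag{4}$$

$$q_\pi((j,i),a)-\gamma^jZ=-\frac{a\lambda^j}{2}+\gamma U_{j-1}^a, \tag{5}$$

$$Z=\kappa U_L^+,\qquad \kappa=\frac{\gamma}{2-\gamma^{L+1}}\in\Big(\frac\gamma2,1\Big). \tag{6}$$

We choose $\nu$ so that $Y_e\ne0$ for every policy and both values of $e$. To see that this is possible, fix $\pi$. Equations (4)–(5) give $U_L^+=b+b'\nu Z$, where $b,b'$ do not depend on $\nu$ and $|b'|\le1$. Hence $Y_e=0$ exactly when $\nu\kappa b+e(1-\kappa b'\nu)=0$. This excludes at most one value of $\nu$ for each pair $(\pi,e)$.

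**The sampling strategy.** The learner uses $\hat g_k=1/2$, so its learning rate is the scalar $2\alpha_k$. The sampler assigns weights $w_k(s,a)$ with total $W_k$, and sets

$$\sigma_k=w_k/W_k,\qquad t_0=0,\qquad t_{k+1}=t_k+2\alpha_k/W_k.$$

Let $h>0$ be small, and put $P_j=h^{L+1-j}$ for $-1\le j\le L$. For $j\ge0$, the *command* $\chi_j$ is a square wave of period $P_j$, evaluated at $t_k$. It equals $+1$ on the first fraction $\theta_j$ of each period and $-1$ on the rest. We take $\theta_j=(1-c)/2$ for $j<L$ and $\theta_L=1/2$.

The *commanded action* is $-i\chi_j$ in amplifier $(j,i)$ and $ie\chi_0$ in source $(0,i,e)$. The *gap* and *level* of a state are

$$G=q_k(s,+)-q_k(s,-),\qquad X=\tfrac12\big(q_k(s,+)+q_k(s,-)\big).$$

Let $K=9\rho\lambda^L/(1-\gamma)$. In layer $j$, the sampler steers $G$ towards the set point $z$, defined as $4KP_{j-1}$ times the commanded action. It does so with two rules.

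1. In amplifier $(j,i)$, both actions have weight $\rho$ if $\chi_{j-1}=+1$ and $G<z$. Otherwise both have weight $1$.
2. In source $(0,i,e)$, let $\omega=8$ if $\chi_LX<0$, and $\omega=2$ otherwise. Let $\zeta=+1$ if $Y_e(\pi_k)(z-G)\ge0$, and $\zeta=-1$ otherwise. Set
$$w_k(s,a)=\omega\,\frac{1+a\zeta\nu}{1+a\nu}.$$

**Theorem 1.** *Assume (3) and $\lambda^L\ge45$. Measure rewards in units of $\lambda^L$, so that they lie in $[-1,1]$. For sufficiently small $h$, this MDP with $2L+4$ states and this sampling strategy have the following properties.*

1. *For all $k,s,s'$, we have $f_k(s)\le\rho f_k(s')$.*
2. *In the amplifiers, $g_k(a|s)=1/2$. In the four sources, $|2g_k(a|s)-1|\le18\lambda^{-L}$.*
3. *Let $p<1$. Suppose that $q_0=0$, that (A3) holds, and that $\sum_k\alpha_k^2$ is sufficiently small. Under any tie-breaking rule, with probability at least $p$,*
$$\|q_k-q_{\pi_*}\|\ge\tfrac1{10}\ \text{ for all }k,\qquad \|V_{\pi_k}-V_{\pi_*}\|\ge1\ \text{ for infinitely many }k.$$

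The proof is in Appendix A. With $\alpha_k=1/(k+k_0)$ for large $k_0$ and uniform tie-breaking, every hypothesis of [1, Theorem 1] holds except exact normalisation.

The failure comes from a feedback loop. Near $q=0$, the two updates in a source differ only by the factors $1\pm\nu$. A sampling bias of order $\nu$ can therefore decide which action is greedy. By (4), the commanded actions produce the signal $U_0^i=i\chi_0$.

In an amplifier, action $+$ is better on average during the short phases with $\chi_{j-1}=+1$, and worse during the others. Visiting the state more often in the short phases lets the sampler maintain either action. The reward and the incoming signal then add, multiplying the mean amplitude by $\lambda$. After $L$ layers, the amplitude is large enough to hold the source estimates near zero, which closes the loop.

For a numerical instance, take $\gamma=0.9$, $c=0.8$, $\rho=100$ and $L=111$. The MDP has 226 states, and $|g_k-1/2|<2^{-55}$. Rounding $g_k$ to double precision thus gives exactly the learner of Theorem 1. The proof requires extremely small learning rates, so this instance concerns the asymptotic guarantee and is not a simulation result.

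The construction also covers the smoothed rule $\hat g=g+\vartheta$ and the tempered rule $\hat g=g^{1-\vartheta}$, for every fixed $\vartheta>0$.

**Corollary 1.** *Suppose that $g/\hat g=\psi(g)$, where $\psi$ is positive, continuous and strictly monotone near $1/2$. Under (3), for all large $L$, some adaptive strategy with strict exploring starts satisfies conclusions 1 and 3 of Theorem 1.*

*Proof.* In each state, choose $g_k$ so that

$$\frac{\psi(g_k(+|s))}{\psi(g_k(-|s))}=\frac{w_k(s,+)}{w_k(s,-)}.$$

The right-hand side equals $1$ in the amplifiers and tends to $1$ in the sources as $L\to\infty$. A solution therefore exists for large $L$, and it tends to $1/2$. Choose $f_k(s)$ proportional to $w_k(s,+)/\psi(g_k(+|s))$. Conclusion 1 holds for large $L$, because the source weights approach $2$ or $8$.

The effective rates $\sigma_k\eta_k$ are proportional to $w_k$. Use the constant of proportionality as the clock increment. This increment and the learning rates are both of order $\alpha_k$, so Appendix A applies with different constants. ∎

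## 3 Convergence under small normalisation errors

**Theorem 2.** *Assume (A1)–(A3), and let $N=\sum_s(|\mathcal A(s)|-1)\ge1$. If the learning rates satisfy (1) with*

$$\varepsilon\le\Big(\frac{1-\gamma}{12}\Big)^{2N},$$

*then initial-visit MCES converges almost surely to $q_{\pi_*}$.*

This margin does not depend on the smallest action gap, so individual policy changes may be harmful even without noise. We therefore work with sets of policies. The complete proof is in Appendix B.

*Proof sketch.* Let $\mathcal R$ be the set of policies used infinitely often, and let $D$ be the diameter of their value functions. It suffices to prove $D=0$.

*Step 1. The error scales with $D$.* Eventually $\|q_k-q_{\pi_k}\|\le D$ if $D>0$. Incorrect normalisation then perturbs each target by at most $\varepsilon D$.

*Step 2. Some subset of small diameter can be left only through a clearly worse action.* Starting from singletons, we merge sets of policies that form a cycle of nearly improving moves. We lose a factor $O((1-\gamma)^{-2})$ only when a merged set uses more actions than each of its parts. This can happen at most $N$ times along a chain of merges. We obtain a proper subset $\mathcal C\subset\mathcal R$ whose exits all require an action that is worse by at least $4\varepsilon D$.

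*Step 3. The algorithm locks into this subset.* Each late visit to $\mathcal C$ has a fixed positive probability of never being followed by such an exit. This contradicts the recurrence of the policies in $\mathcal R\setminus\mathcal C$. ∎

For two-action MDPs, $N=n$, which gives the first inequality in (2). For the second, apply Theorem 1 with $L=\lfloor n/2\rfloor-2$ and let $c\uparrow1$. If $n$ is odd, add an isolated state whose actions terminate with reward zero and have weight $1$. This changes only $W_k$.

## 4 Comparison with normalising over all state-action pairs

**Proposition 3.** *Assume (A2) and (A3). Let $\eta_k=\alpha_k/\hat\sigma_k$, where $\hat\sigma_k$ is $\mathcal F'_k$-measurable and*

$$|\sigma_k/\hat\sigma_k-1|\le\varepsilon<(1-\gamma)^2/2.$$

*Then initial-visit MCES converges almost surely to $q_{\pi_*}$.*

The proof is in Appendix C. Under this correction, all states average past policies with nearly the same weights, and errors obey a single Bellman inequality. Under the state-by-state correction, different layers can weight the past differently. Theorem 1 shows that a bounded difference in these weights is enough for exponential amplification.

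## 5 Conclusion

For every discount above $1/2$, state-by-state normalisation of initial-visit MCES has a positive worst-case margin that decays exponentially with the number of states in two-action MDPs. The decay persists when the initial-state distribution stays within a factor of uniform that depends only on $\gamma$. For discounts below $1/2$, no normalisation is needed [5].

The bases of the two exponentials in (2) do not match. Our sampler also uses the model and changes its bias over time, so the margin for a constant bias remains open. Finally, the construction works for every state-frequency ratio

$$\rho>\Big(\frac{2\gamma+1}{2\gamma-1}\Big)^2,$$

and we do not know whether smaller ratios permit exponential amplification.

## Appendix A Proof of Theorem 1

We use the unscaled rewards. We fix the MDP first, then $h$, and then the learning rates. Constants in $O(\cdot)$ may depend on the MDP and on $\rho$, but not on $h$, time or the learning rates.

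### A.1 Sampling probabilities

In an amplifier, the two weights are equal and lie in $[1,\rho]$. In a source, their mean is either $\omega$ or $\omega(1+\nu^2)/(1-\nu^2)$, and so lies in $[2,9]$. This proves conclusion 1.

In a source, $|2g_k-1|$ is either $0$ or $2\nu/(1+\nu^2)$. This proves conclusion 2. Strict exploring starts follow from these two conclusions. Since $W_k$ is bounded, $t_k\to\infty$.

### A.2 Controlling the noise

Require $2\alpha_k\le hP_{-1}\le1$. Each update is then a convex combination of an estimate and a return, so $\|q_k\|\le Q:=\lambda^L/(1-\gamma)$. We can write

$$q_{k+1}-q_k=(t_{k+1}-t_k)\,w_k(q_{\pi_k}-q_k)+\xi_k,$$

where products are entrywise, $\mathbb E[\xi_k|\mathcal F'_k]=0$ and $\|\xi_k\|\le8Q\alpha_k$. By the $L^2$ maximal inequality for martingales, the event

$$\sup_m\Big\|\sum_{k<m}\xi_k\Big\|\le hP_{-1}$$

has probability at least $p$ when $\sum_k\alpha_k^2$ is small enough. The rest of the proof is deterministic on this event.

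Extend the estimates, policies, weights and commands to be constant on each interval $[t_k,t_{k+1})$. For all $t\le t'$,

$$q(t')-q(t)=\int_t^{t'}w(q_\pi-q)\,du+O(hP_{-1}). \tag{7}$$

A *phase* of $\chi_j$ is a maximal interval on which it is constant. Each switch occurs at most $hP_{-1}$ after its nominal time. Thus a window of length $P_j$ meets at most four phases, and $\chi_j=+1$ on a part of length $\theta_jP_j+O(hP_j)$. For $j<L$ and every bounded interval $J$,

$$\int_J\chi_j\,dt=-c|J|+O(h|J|+P_j). \tag{8}$$

Let $\tau$ be the first time at which some gap, or the level of some source, exceeds $\sqrt h$ in absolute value. We work up to and including time $\tau$, and will show that $\tau=\infty$.

### A.3 Tracking a set point

**Lemma 1.** *Let $x$ be a real function on an interval with first point $t_\circ$. Let $z\in\mathbb R$ and $K,P,\mu>0$. Suppose that:*

*(a) $|x(t')-x(t)|\le KP$ whenever $|t'-t|\le P$;*

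*(b) $|x(t+P)-z|\le|x(t)-z|-\mu P$ whenever $x-z$ is nonzero and has constant sign on $[t,t+P]$.*

*Then*

$$|x(t)-z|\le\max\Big\{3KP,\ |x(t_\circ)-z|+KP-\mu P\Big\lfloor\frac{t-t_\circ}{P}\Big\rfloor\Big\}.$$

*Proof.* Put $d_m=|x(t_\circ+mP)-z|$. If $d_m>KP$, then (a) keeps the sign constant on the next window, and (b) gives $d_{m+1}\le d_m-\mu P$. Otherwise $d_{m+1}\le2KP$. Hence $d_m\le\max\{2KP,d_0-m\mu P\}$. Apply (a) between these times. ∎

All weights are at most $2\rho$, so every gap and level has drift at most $8\rho Q$ in absolute value. Since $K=9\rho Q$, equation (7) gives (a) for all $P\ge P_{-1}$ when $h$ is small.

Suppose that a gap in layer $j$ satisfies (b) on each phase of $\chi_j$, with $P=P_{j-1}$ and $\mu$ independent of $h$. If a phase begins with $|G-z|\le11KP$, Lemma 1 gives $|G-z|\le12KP$ throughout that phase, and $|G-z|\le3KP$ after time $O(P)$.

A complete phase has length of order $P/h$, so the latter bound is reached before it ends. The set point then moves by $8KP$, and the next phase again begins with $|G-z|\le11KP$. The first phase also satisfies this condition, since $G(0)=0$. As $|z|=4KP$, we obtain the following property.

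> **Tracking.** The gap is always $O(P_{j-1})$. The commanded action is uniquely greedy except during an initial interval of length $O(P_{j-1})$ in each phase.

An interval $I$ meets $O(1+|I|/P_j)$ phases. The exceptional times in $I$ therefore have total length $O(h|I|+P_{j-1})$.

### A.4 Induction over the layers

We prove that each layer $j$ has the tracking property and that, for every bounded interval $I\subseteq[0,\tau]$,

$$\int_I\big(U_j^i-i\lambda^j\chi_j\big)\,dt=O(h|I|+P_{j-1}). \tag{9}$$

*Sources.* Before $\tau$, both estimates in a source are $O(\sqrt h)$. By (4) and the second sampling rule, the drifts of its gap and level are, respectively,

$$2\omega\zeta\nu Y_e+O(\sqrt h)\qquad\text{and}\qquad\omega Y_e+O(\sqrt h). \tag{10}$$

When $G\ne z$, the product $\zeta Y_e$ has the sign of $z-G$. Also, $\min_{\pi,e}|Y_e|>0$ by the choice of $\nu$. For small $h$, equation (7) therefore gives (b) with $P=P_{-1}$, and tracking follows.

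When the sources take their commanded actions, (4) gives

$$U_0^i=\frac12\sum_e ie\chi_0(\nu Z+e)=i\chi_0.$$

Since $U_0^i$ is bounded, this proves (9) for $j=0$.

*Amplifiers.* Assume (9) for layer $j-1$, and put $P=P_{j-1}$. Both actions in an amplifier have the same weight $w$. By (5), the drift of the gap is

$$w\big(-\lambda^j+\gamma(U_{j-1}^+-U_{j-1}^-)-G\big).$$

Take a window of length $P$ within a phase of $\chi_j$, on which $G-z$ is nonzero with constant sign. The weight is $1$ when $\chi_{j-1}=-1$. When $\chi_{j-1}=+1$, it is $w_+=\rho$ if $G<z$, and $w_+=1$ if $G>z$.

Apply (9) on the at most four parts of the window where $\chi_{j-1}$ is constant. Using $\lambda^j=2\gamma c\lambda^{j-1}$, the change in the gap is

$$
\begin{aligned}
\Delta G&=2\gamma\lambda^{j-1}\int w(\chi_{j-1}-c)\,dt+O(\sqrt h\,P)\\
&=\gamma\lambda^{j-1}P\big[w_+(1-c)^2-(1+c)^2\big]+O(\sqrt h\,P).
\end{aligned}
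$$

By (3), the bracket is positive for $w_+=\rho$. It is negative for $w_+=1$. Thus (b) holds for small $h$, and layer $j$ has the tracking property.

Now let $J$ be the intersection of $I$ with a phase of $\chi_j$, and let $a=-i\chi_j$ be the commanded action there. By (8) and the induction hypothesis,

$$
\begin{aligned}
\int_J\Big(-\frac{a\lambda^j}2+\gamma U_{j-1}^a\Big)dt
&=-a\Big(\frac{\lambda^j}2+\gamma c\lambda^{j-1}\Big)|J|+O(h|J|+P_{j-1})\\
&=i\lambda^j\chi_j|J|+O(h|J|+P_{j-1}).
\end{aligned}
$$

By (5), the integrand equals $U_j^i$ outside the exceptional times. Summing over the $O(1+|I|/P_j)$ phases proves (9) for layer $j$.

### A.5 Closing the loop

Put $M=\kappa\lambda^L$. Since $\kappa>1/4$ and $\nu\ge8\lambda^{-L}$, we have $1/\nu\le M/2$.

Consider the level $X$ of a source on a window of length $P_L$. If $X<0$ throughout, then $\omega=8$ when $\chi_L=+1$, and $\omega=2$ otherwise. Equations (6), (7), (9) and (10) give

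$$
\begin{aligned}
\Delta X&=\frac{P_L}2\Big[8\Big(M+\frac e\nu\Big)+2\Big(-M+\frac e\nu\Big)\Big]+O(\sqrt h\,P_L)\\
&\ge\big(M/2-O(\sqrt h)\big)P_L.
\end{aligned}
$$

If $X>0$ throughout, the two weights are exchanged, and $\Delta X\le-(M/2-O(\sqrt h))P_L$. Lemma 1 with $z=0$ and $X(0)=0$ now gives $|X|\le3KP_L=3Kh$.

All gaps and source levels are therefore $O(h)$ up to and including $\tau$. For small $h$, they cannot exceed $\sqrt h$. Hence $\tau=\infty$.

By (9), the mean of $U_L^+$ on each phase of $\chi_L$ is $\chi_L\lambda^L+O(h)$. By (6), $V_\pi(L,+)=(2\kappa/\gamma)U_L^+$, with $2\kappa/\gamma>1$. It follows that

$$V_{\pi_*}(L,+)\ge\lambda^L-O(h),\qquad V_{\pi_k}(L,+)\le-\lambda^L+O(h)\ \text{ infinitely often}.$$

In particular, $Z(\pi_*)\ge0$. Equation (4) then gives

$$q_{\pi_*}((0,+,+),+)\ge1/\nu\ge\lambda^L/9,$$

whereas the corresponding estimate is always $O(h)$. Dividing by $\lambda^L$ proves conclusion 3. ∎

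## Appendix B Proof of Theorem 2

### B.1 Recurrent policies

Write $\phi_k=g_k/\hat g_k$. Since $\varepsilon\le1/2$, we have $\alpha_k/2\le\eta_k\le2\alpha_k/\sigma_{\min}$. After a deterministic time, every update is a convex combination. The estimates and returns are therefore bounded by a deterministic constant $Q$. Moreover,

$$q_{k+1}=q_k+\alpha_kf_k\phi_k(q_{\pi_k}-q_k)+\xi_k, \tag{11}$$

where $\mathbb E[\xi_k|\mathcal F_k']=0$ and $\|\xi_k\|=O(\alpha_k)$. In particular, $\sum_k\xi_k$ converges almost surely.

We use an elementary averaging fact. If $b_k\in[0,1]$ eventually, $\sum_k b_k=\infty$, and $\sum_k\xi_k$ converges, then

$$y_{k+1}\ge(1-b_k)y_k+b_kd_k+\xi_k\quad\Longrightarrow\quad\liminf y_k\ge\liminf d_k. \tag{12}$$

Indeed, adding the vanishing tail $\sum_{j\ge k}\xi_j$ to both $y_k$ and $d_k$ removes the noise from the inequality. The symmetric statement holds for upper bounds.

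For a nonempty set $\mathcal C$ of policies, define

$$\operatorname{osc}(\mathcal C)=\max_{\pi,\pi'\in\mathcal C}\|V_\pi-V_{\pi'}\|.$$

Let $\mathcal R_\infty$ be the set of policies selected infinitely often. By (11)–(12), every limit point of $q_k(s,a)$ lies between the smallest and largest values of $q_\pi(s,a)$ over $\mathcal R_\infty$. The same observation is used in [2]. Since $\|q_\pi-q_{\pi'}\|\le\gamma\|V_\pi-V_{\pi'}\|$, almost surely

$$\limsup_k\|q_k-q_\pi\|\le\gamma\operatorname{osc}(\mathcal R_\infty)\qquad\text{for all }\pi\in\mathcal R_\infty. \tag{13}$$

If $\operatorname{osc}(\mathcal R_\infty)=0$, then $q_k\to q_\pi$ for every recurrent $\pi$. Such a policy is greedy for infinitely many $q_k$, hence for $q_\pi$, and is therefore optimal. It remains to exclude positive oscillation.

### B.2 A closed set with small oscillation

Fix a nonempty set $\mathcal R$ of policies and $\delta>0$. For nonempty $\mathcal C\subseteq\mathcal R$, let $\mathcal C_s=\{\pi(s):\pi\in\mathcal C\}$. Call a pair $(s,b)$ *dominated for $\mathcal C$* if

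$$q_\pi(s,a)-q_\pi(s,b)\ge\delta\qquad\text{for all }\pi\in\mathcal C,\ a\in\mathcal C_s.$$

No action in $\mathcal C_s$ is dominated, so there are at most $N$ dominated pairs. Call $\mathcal C$ *closed* if it contains every policy in $\mathcal R$ that uses no dominated pair.

**Lemma 2.** *There is a nonempty closed set $\mathcal C\subseteq\mathcal R$ with*

$$\operatorname{osc}(\mathcal C)<\Big(\frac{34}{(1-\gamma)^2}\Big)^N\delta.$$

*Proof.* Define

$$H(\mathcal C)=\operatorname{osc}\Big(\prod_s\mathcal C_s\Big),\qquad \dim\mathcal C=\sum_s(|\mathcal C_s|-1).$$

With $\mathsf P_\pi$ denoting the transition matrix of $\pi$, the Bellman equations give

$$V_{\pi'}-V_\pi=\sum_{m\ge0}(\gamma\mathsf P_{\pi'})^m\big(q_\pi(\cdot,\pi'(\cdot))-V_\pi\big). \tag{14}$$

Let $\pi\in\mathcal C$ and $a\in\mathcal C_s$. Comparing $\pi$ with a member of $\mathcal C$ that takes $a$ at $s$ gives

$$|q_\pi(s,a)-V_\pi(s)|\le2\operatorname{osc}(\mathcal C).$$

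By (14), every policy in $\prod_s\mathcal C_s$ has values within $2\operatorname{osc}(\mathcal C)/(1-\gamma)$ of $V_\pi$. Thus

$$\operatorname{osc}(\mathcal C)\le H(\mathcal C)\le\frac{4\operatorname{osc}(\mathcal C)}{1-\gamma}. \tag{15}$$

Next suppose that $\pi'$ uses no dominated pair. For each $s$, some $\tilde\pi\in\mathcal C$ then satisfies

$$q_{\tilde\pi}(s,\pi'(s))-V_{\tilde\pi}(s)\ge-\delta-2\operatorname{osc}(\mathcal C).$$

Replacing $\tilde\pi$ by any $\pi\in\mathcal C$ changes the left-hand side by at most $2\operatorname{osc}(\mathcal C)$. Equation (14) yields

$$V_{\pi'}\ge V_\pi-\frac{\delta+4H(\mathcal C)}{1-\gamma}\qquad\text{for every }\pi\in\mathcal C. \tag{16}$$

Put $\Lambda=17/(1-\gamma)^2$. We maintain a partition of $\mathcal R$ whose blocks satisfy

$$H(\mathcal C)+\delta\le|\mathcal C|\,\Lambda^{\dim\mathcal C}\delta. \tag{17}$$

The partition into singletons has this property. Draw an arrow from a block to a different block if the latter contains a policy that uses no pair dominated for the former. If no block is closed, every block has an outgoing arrow. There is then a directed cycle of distinct blocks $\mathcal C^1,\dots,\mathcal C^m$, with $m\ge2$. Merge them into one block $\mathcal C$.

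If $\dim\mathcal C=\dim\mathcal C^l$ for some $l$, the two blocks use the same actions in every state. Hence $H(\mathcal C)=H(\mathcal C^l)$, and (17) persists.

Otherwise, every part has dimension at most $\dim\mathcal C-1$. To compare two policies in $\mathcal C$, follow the cycle from the block of the first to the block of the second. Use (16) on each arrow and the oscillation bound in the final block. Each block is charged at most once, so

$$\operatorname{osc}(\mathcal C)\le\frac4{1-\gamma}\sum_l\big(H(\mathcal C^l)+\delta\big).$$

By (15), and by (17) for the parts,

$$H(\mathcal C)+\delta\le\Lambda\sum_l\big(H(\mathcal C^l)+\delta\big)\le|\mathcal C|\Lambda^{\dim\mathcal C}\delta.$$

Each merge reduces the number of blocks, and $\mathcal R$ itself is closed. We therefore reach a closed block satisfying (17). The lemma follows from $\dim\mathcal C\le N$ and $|\mathcal C|\le\prod_s|\mathcal A(s)|\le2^N$. ∎

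### B.3 Locking into the closed set

Fix a deterministic set $\mathcal R$ with $D=\operatorname{osc}(\mathcal R)>0$, and put

$$\delta=D\Big(\frac{(1-\gamma)^2}{34}\Big)^N.$$

Since $4\cdot34^N\le144^N$, we have $4\varepsilon D\le\delta$. Lemma 2 supplies a closed set $\mathcal C$ with $\operatorname{osc}(\mathcal C)<D$. In particular, $\mathcal C\ne\mathcal R$.

For a deterministic time $k_0$, let

$$\tau=\inf\{k\ge k_0:\ \pi_k\notin\mathcal R\ \text{ or }\ \|q_k-q_{\pi_k}\|>D\}.$$

**Lemma 3.** *For all sufficiently large $k_0$, there is $p_0>0$ such that, on $\{k_0\le k<\tau,\ \pi_k\in\mathcal C\}$,*

$$\mathbb P\big(\pi_j\in\mathcal C\text{ for all }k\le j<\tau\ \big|\ \mathcal F_k'\big)\ge p_0.$$

*Proof.* Put $a_s=\pi_k(s)$. For each dominated pair $(s,b)$, define

$$G_j=q_j(s,a_s)-q_j(s,b).$$

All these gaps are nonnegative at time $k$. If they are all positive at a time $j<\tau$, then $\pi_j$ uses no dominated pair, so $\pi_j\in\mathcal C$.

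When $j<\tau$ and $\pi_j\in\mathcal C$, equation (11) gives

$$\mathbb E[G_{j+1}-G_j|\mathcal F_j']\ge\alpha_jf_j(s)(\delta-G_j-2\varepsilon D)\ge\alpha_jf_j(s)(\delta/2-G_j). \tag{18}$$

If also $G_j\le\delta/4$, this is at least $\mu\alpha_j$, where $\mu=\sigma_{\min}\delta/4$.

Let $B\alpha_j$ bound both the increments of the gaps and their centred versions. Choose an integer $m$ with

$$\exp\Big(-\frac{\mu m\delta}{8B^2}\Big)\le\frac1{4N}.$$

These constants do not depend on $k_0$.

*Step 1. Open all gaps.* Treat the dominated pairs in turn. For each, prescribe $m$ steps as follows, stopping early if its gap exceeds $\delta/2$. Write $y=q_{\pi_j}(s,\cdot)$. While $\pi_j\in\mathcal C$ and $G_j\le\delta/2$,

$$\big(y(a_s)-q_j(s,a_s)\big)+\big(q_j(s,b)-y(b)\big)\ge\delta/2.$$

If the first term is at least $\delta/4$, require that $(s,a_s)$ is sampled with return at least $y(a_s)-\delta/8$. Otherwise, require that $(s,b)$ is sampled with return at most $y(b)+\delta/8$. Either update increases this gap by at least $\delta\alpha_j/16$ and decreases none of the others.

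All gaps remain nonnegative, so some greedy policy uses no dominated pair. Require that such a policy is selected next. It belongs to $\mathcal C$ unless $\tau$ has been reached.

By Markov's inequality for the bounded return, each prescribed step has conditional probability at least

$$p_1=\beta\sigma_{\min}\frac{\delta}{16Q+\delta}.$$

The whole procedure therefore succeeds with probability at least $p_1^{mN}$. If it reaches $\tau$, the event in the lemma already holds. Otherwise it ends at a stopping time $k'\le k+mN$. Since the rates are non-increasing, for large $k_0$ every gap then satisfies

$$G_{k'}\ge m\delta\alpha_{k'}/16.$$

*Step 2. Keep all gaps positive.* For one gap, let $M_j$ be the sum of its centred increments from $k'$ to $j-1$. Put $\ell=2\mu/(B^2\alpha_{k'})$. By Hoeffding's lemma and $\alpha_j\le\alpha_{k'}$,

$$\exp\Big[-\ell\Big(M_j+\mu\sum_{i=k'}^{j-1}\alpha_i\Big)\Big]$$

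is a supermartingale. Its maximal inequality shows that

$$M_j+\mu\sum_{i=k'}^{j-1}\alpha_i>-m\delta\alpha_{k'}/16\qquad\text{for all }j\ge k' \tag{19}$$

fails with conditional probability at most $1/(4N)$. For large $k_0$, the $L^2$ maximal inequality gives the same failure bound for

$$\sup_{j\ge k'}|M_j|<\delta/16. \tag{20}$$

Thus (19) and (20) hold for all gaps with conditional probability at least $1/2$.

On this event, suppose that $j<\tau$ is the first time after $k'$ at which some gap is nonpositive. Then (18) applies from $k'$ to $j-1$. If this gap never exceeded $\delta/4$ during that time, (18) and (19) imply $G_j>0$, a contradiction.

Otherwise, let $i<j$ be the last time with $G_i>\delta/4$. For large $k_0$, we have $G_{i+1}\ge3\delta/16$. The subsequent drifts are nonnegative, so (20) gives

$$G_j\ge G_{i+1}+M_j-M_{i+1}>\delta/16,$$

again a contradiction. The lemma holds with $p_0=p_1^{mN}/2$. ∎

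Let $E=\{\mathcal R_\infty=\mathcal R,\ \tau=\infty\}$. Since $\mathcal C\ne\mathcal R$, the event in Lemma 3 excludes $E$. On $E$, the set $\mathcal C$ is visited infinitely often, so $\mathbb P(E|\mathcal F_k')\le1-p_0$ infinitely often. Lévy's zero–one law says that these conditional probabilities tend to $1$ almost surely on $E$. Hence $\mathbb P(E)=0$ for all large $k_0$.

By (13), these events increase to $\{\mathcal R_\infty=\mathcal R\}$, up to a null set, as $k_0\to\infty$. There are finitely many sets $\mathcal R$. Therefore $\operatorname{osc}(\mathcal R_\infty)=0$ almost surely, which proves Theorem 2. ∎

## Appendix C Proof of Proposition 3

The arguments of Appendix B.1 apply with $f_k\phi_k$ replaced by $\sigma_k/\hat\sigma_k$. Put $D=\operatorname{osc}(\mathcal R_\infty)$. By (13), we can write

$$q_{k+1}=(1-\alpha_k)q_k+\alpha_k(q_{\pi_k}+d_k)+\xi_k,\qquad\limsup_k\|d_k\|\le\varepsilon D.$$

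For a state function $u$, define

$$(\mathsf Bu)(s,a)=\mathbb E[r+\gamma u(s')|s,a],\qquad T_\pi u=(\mathsf Bu)(\cdot,\pi(\cdot)),\qquad Tu=\max_a(\mathsf Bu)(\cdot,a).$$

Let $u_0=0$ and $u_{k+1}=(1-\alpha_k)u_k+\alpha_kV_{\pi_k}$. Since $\mathsf B$ is affine and $\mathsf BV_\pi=q_\pi$, the averaging fact (12) gives

$$\limsup_k\|q_k-\mathsf Bu_k\|\le\varepsilon D.$$

Put $x_k(s)=\max_aq_k(s,a)$. Evaluating $q_{k+1}$ at $\pi_k$ gives

$$x_{k+1}-u_{k+1}\ge(1-\alpha_k)(x_k-u_k)+(\alpha_kd_k+\xi_k)(\cdot,\pi_k(\cdot)).$$

The selected noise terms are martingale differences of size $O(\alpha_k)$, so their sum converges. Hence (12) gives $x_k\ge u_k-\varepsilon D-o(1)$. Combining the two bounds,

$$T_{\pi_k}u_k\ge\max\{u_k,Tu_k\}-2\varepsilon D-o(1).$$

The identity $V_\pi=T_\pi u+\sum_{m\ge1}(\gamma\mathsf P_\pi)^m(T_\pi u-u)$ now yields

$$V_{\pi_k}\ge Tu_k-\frac{2\varepsilon D}{1-\gamma}-o(1).$$

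Let $\Delta=\limsup_k\|V_{\pi_*}-V_{\pi_k}\|$. Averaging gives $\limsup_k\|V_{\pi_*}-u_k\|\le\Delta$. Since $T$ is a $\gamma$-contraction with fixed point $V_{\pi_*}$, we obtain $\Delta\le\gamma\Delta+2\varepsilon D/(1-\gamma)$. Every recurrent value function lies between $V_{\pi_*}-\Delta$ and $V_{\pi_*}$, so

$$D\le\Delta\le\frac{2\varepsilon}{(1-\gamma)^2}\,D.$$

The coefficient is smaller than one. Thus $D=0$, and Appendix B.1 gives $q_k\to q_{\pi_*}$ almost surely. ∎
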